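\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\Cd}{\mathscr{C}_{\mathrm{d}}}
\allowdisplaybreaks

\title{Symmetric Private Information Retrieval Against a Dishonest User: Capacity of Graph-Based and Fully Replicated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric private information retrieval (SPIR) was originally defined so that a user learns about at most one message, whatever queries it sends. The known capacity formulas assume instead that the user follows the protocol. We determine the capacity under the original requirement, for one-round schemes with zero error and perfect privacy, in two settings. In the graph-based model of Meel and Ulukus with message-specific common randomness, we show that every connected simple graph with $N\geq3$ vertices has capacity $\frac{1}{N+c}$, where $c$ is its number of cut vertices. In the fully replicated model, with download measured in the worst case, we find the capacity for every number $N$ of servers, $T<N$ of colluding servers and $K\geq2$ of messages. For non-colluding servers and $K\geq3$, it is $\frac13$ for $N=2$, $\frac25$ for $N=3$, and $\frac12$ for all $N\geq4$, in place of the honest-user capacity $1-\frac1N$. Our schemes are linear, and our upper bounds also hold for non-linear schemes.
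\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user obtain one of $K$ messages from $N$ servers while hiding its index from each server. Symmetric PIR (SPIR) \cite{gikm} also hides the other messages from the user, with the help of common randomness held by the servers. The capacity is the largest number of desired symbols per downloaded symbol. Under full replication, Sun and Jafar found the PIR capacity \cite{sj_pir} and showed that the SPIR capacity is $1-\frac1N$ \cite{sj_spir}. It becomes $1-\frac TN$ if any $T$ servers may collude \cite{ws}. Following the work on PIR over graphs \cite{rty,sgt}, Meel and Ulukus \cite{mu} studied SPIR when each message, together with its own randomness, is stored at the two ends of an edge. They achieved the rate $\frac1N$ on every connected graph and proved it optimal for paths and regular graphs; see also \cite{mu_journal}.

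These SPIR capacity results protect the database only from an \emph{honest} user. In the scheme of \cite{mu}, a user who alters its queries obtains any linear combination of the messages. In the scheme of \cite{sj_spir}, it can read one symbol from each of $N-1$ different messages. No server can notice this, since each altered query is also a possible honest query. The definition of Gertner, Ishai, Kushilevitz and Malkin \cite{gikm} rules out such attacks: every tuple of queries must reveal information on at most one message. To our knowledge, the capacity under this definition has not been determined, even for two fully replicated servers and general $K$.

Dishonest users have been studied with other goals. Conditional disclosure of secrets (CDS) was introduced in \cite{gikm} to handle them, with the total communication as the cost; see \cite{psm} for recent progress on one-bit messages. CDS of long secrets is possible at constant rate \cite{aa}, and its capacity is studied in \cite{ls}. Distributed oblivious transfer \cite{np_dot,bdds,ghodosi} treats dishonest receivers in a model where the messages are also hidden from the servers. The closest result to ours is due to Wang and Ulukus \cite{wu}. For two servers, three messages, an honest user and the least possible upload, they show that the optimal rate is $\frac13$. Every pair of queries in their scheme is an honest pair, so that scheme also withstands a dishonest user. Their converse relies on the upload constraint.

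In this work, we find the SPIR capacity against a dishonest user, with no constraint on upload or on the amount of randomness. In the model of \cite{mu}, we show that a cut vertex must send two message lengths, every other server must send one, and these amounts suffice. Thus the stronger guarantee is available at rate $\frac1N$ exactly on the $2$-connected graphs. For full replication, we find the capacity for all $N$, $T$ and $K$, under the worst-case download measure of \cite{sj_spir}. It never exceeds $\frac12$, and without collusion it stops growing at four servers. The upper bounds in both models come from one kind of attack, in which the user splices together honest query tuples for different messages.

\section{System Model}
There are $K\geq2$ independent messages $\cw=\{W_1,\ldots,W_K\}$, each uniform on $\F_q^L$. Entropies are in $q$-ary units. The servers hold common randomness $\cR$ that is independent of $\cw$ and unknown to the user. We consider two storage models.

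\paragraph*{Graph-based replication \cite{mu}}
The servers are the vertices of a connected simple graph $G$ on $[N]$, $N\geq3$, whose edges are indexed by $[K]$. The two ends of edge $k$ store $W_k$ and $R_k$, where $\cR=\{R_1,\ldots,R_K\}$ are i.i.d. The servers do not collude, i.e., $T=1$.

\paragraph*{Full replication \cite{sj_spir,ws}}
Every server stores $\cw$ and $\cR$, and any $T$ servers may collude, where $1\leq T<N$.

Server $n$ accepts queries from a finite set $\mathcal{X}_n$. Its answer $A_n(x_n)$ to a query $x_n$ is a function of $x_n$ and its storage. For a tuple $\bx=(x_1,\ldots,x_N)$ and $S\subseteq[N]$, we write $A_S(\bx)=(A_n(x_n))_{n\in S}$ and $A(\bx)=A_{[N]}(\bx)$.

Let $\theta$ be the desired index. If $\theta=k$, an honest user generates a tuple $Q^{[k]}$ from private randomness $\cq$ that is independent of $(\cw,\cR)$, and receives $A^{[k]}=A(Q^{[k]})$. We denote the support of $Q^{[k]}$ by $\ct_k$ and call its elements the \emph{honest tuples} for $W_k$. User privacy and reliability require, for all $k$,
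\begin{align}
Q_C^{[k]}\sim Q_C^{[1]},\quad & C\subseteq[N],\ |C|\leq T,\label{eq:up}\\
H(W_k|A(\bx))=0,\quad & \bx\in\ct_k.\label{eq:rel}
\end{align}
By \eqref{eq:up}, any $T$ queries of an honest tuple can be completed to an honest tuple for any other message. We use this fact repeatedly.

In the graph-based model, we keep the honest-user database privacy constraint of \cite{mu}: for all $\bx\in\ct_k$ and $\mathcal{J}\subseteq[K]\setminus\{k\}$,
\begin{align}
I\big(W_{\mathcal{J}};A(\bx),\cR\setminus R_{\mathcal{J}},\cw\setminus\{W_k,W_{\mathcal{J}}\}\big)=0.\label{eq:dp}
\end{align}

In both models, we require \emph{privacy against a dishonest user} \cite{gikm}: for every $\bx\in\mathcal{X}_1\times\cdots\times\mathcal{X}_N$, there is an index $k=k(\bx)$ such that
\begin{align}
I\big(\cw\setminus\{W_k\};A(\bx)\,\big|\,W_k\big)=0.\label{eq:dis}
\end{align}
Equivalently, the distribution of $A(\bx)$ given $\cw=(w_1,\ldots,w_K)$ depends only on $w_k$. For $\bx\in\ct_k$, reliability forces $k(\bx)=k$. Hence \eqref{eq:dis} implies the database privacy constraint of \cite{sj_spir,ws}.

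\begin{remark}
Constraint \eqref{eq:dis} also covers a user who queries the servers one at a time and adapts to the answers. The likelihood of a transcript with queries $\bx$ depends on the messages only through $w_{k(\bx)}$. Given the transcript and that message, the other messages are therefore still independent and uniform.
\end{remark}

\paragraph*{Rate and capacity}
Let $D_\bx(S)=\sum_{n\in S}H(A_n(x_n))$. The download of a scheme is
\begin{align}
D=\max_{k\in[K]}\ \max_{\bx\in\ct_k}D_\bx([N]),
\end{align}
and its \emph{rate} is $L/D$. The quantity $D$ is at most the worst-case number of downloaded symbols, which is the cost used in \cite{sj_spir}. Our schemes have answers of fixed length, so our results hold for that cost as well. The measure in \cite{mu} is $L/\sum_nH(A_n^{[k]})$, which we call the \emph{average rate}. The capacities $\Cd(G)$ and $\Cd(N,T,K)$ of the two models are the suprema of the rate over all $L$ and all schemes that meet the respective constraints.

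\section{Main Results}
A \emph{cut vertex} of $G$ is a vertex whose removal disconnects $G$. Let $c(G)$ be the number of cut vertices.

\begin{theorem}\label{thm:graph}
For every connected simple graph $G$ with $N\geq3$ vertices, the capacity with message-specific common randomness, under \eqref{eq:up}--\eqref{eq:dis}, is
\begin{align}
\Cd(G)=\frac{1}{N+c(G)}.
\end{align}
The same formula holds for the average rate.
\end{theorem}
Theorem \ref{thm:graph} is proved in Section \ref{sec:graph}.

\begin{remark}
With an honest user, the path $\mathbb{P}_N$, the cycle $\mathbb{C}_N$ and the complete graph $\mathbb{K}_N$ all have capacity $\frac1N$ \cite{mu}. With a dishonest user, the last two keep this capacity, while $\Cd(\mathbb{P}_N)=\frac{1}{2N-2}$. The star has $\Cd(\mathbb{S}_N)=\frac1{N+1}$. Thus, adding one message to a long path can nearly double its capacity.
\end{remark}

\begin{theorem}\label{thm:full}
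Let $1\leq T<N$, $K\geq2$ and $m=\lceil\frac{N-T}{2}\rceil$. Under full replication, with constraints \eqref{eq:up}, \eqref{eq:rel}, \eqref{eq:dis} and worst-case download,
\begin{align}\label{eq:full}
\frac{1}{\Cd(N,T,K)}=
\begin{cases}
\frac{3N}{2}, & N=T+1,\ K\geq3,\\[2pt]
N-\frac12, & N=T+2,\ K\geq3,\\[2pt]
2+\frac{T-1}{m}, & \text{otherwise.}
\end{cases}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:avg}
In the model of Theorem \ref{thm:full}, the average rate of every scheme is at most $\frac{N-T+1}{2N}$. Moreover, \eqref{eq:full} also holds for the average rate if $N-T$ is odd, or if $T=1$ and $N\geq4$.
\end{theorem}
Theorems \ref{thm:full} and \ref{thm:avg} are proved in Section \ref{sec:full}.

\begin{remark}
For $T=1$ and $K\geq3$, the capacities are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$N$ & $2$ & $3$ & $4$ & $5$ & $\to\infty$\\ \hline
honest user \cite{sj_spir} & $1/2$ & $2/3$ & $3/4$ & $4/5$ & $1$\\
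dishonest user & $1/3$ & $2/5$ & $1/2$ & $1/2$ & $1/2$
\end{tabular}
\end{center}
In general, $\Cd(N,T,K)<1-\frac TN$ unless $K=2$ and $N=T+1$. The ratio of the two capacities tends to $\frac12$ as $N-T$ grows.
\end{remark}

\begin{remark}
Theorem \ref{thm:full} applies to any uncoded storage pattern if the randomness is fully replicated, through the masking idea of \cite{gikm,np_ot}. The servers run any PIR scheme on the padded messages $W_k+U_k$, and the user retrieves the pad $U_\theta$ with the scheme of Theorem \ref{thm:full}. Any query tuple reveals information on at most one pad, so \eqref{eq:dis} holds. For $N\geq4$ non-colluding servers, SPIR against a dishonest user thus costs at most two message lengths more than PIR, as $L\to\infty$.
\end{remark}

\begin{remark}
We do not determine the best average rate in the cases left out by Theorem \ref{thm:avg}, or the least amount of common randomness. The upload of our schemes does not grow with $L$, but that of the scheme for Theorem \ref{thm:full} is exponential in $T$.
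\end{remark}

\section{Proof of Theorem \ref{thm:graph}}\label{sec:graph}
We begin with two observations that serve both models. First, we may build a scheme over any convenient finite field $\F$. Our schemes meet their constraints for each fixed value of the messages, and still do so when repeated with the same queries and fresh common randomness. Embedding $\F_q^L$ injectively into the message space of the repeated scheme costs a vanishing fraction of the rate as $L\to\infty$.

Second, \eqref{eq:dis} is easy to test for linear schemes. Call a linear combination of the answer symbols \emph{key-free} if all symbols of $\cR$ cancel in it.

\begin{lemma}\label{lem:linear}
Fix $\bx$. Suppose that $\cR$ is uniform on an $\F$-vector space and that $A(\bx)$ is $\F$-linear in $(\cw,\cR)$. If every key-free combination involves at most one message, then \eqref{eq:dis} holds for $\bx$.
\end{lemma}
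\begin{Proof}
The sum of two key-free combinations is key-free. Hence there is one $k$ such that all of them are functions of $W_k$. Given the messages, $A(\bx)$ is uniform on a coset of the subspace contributed by $\cR$. The values of the key-free combinations determine this coset.
\end{Proof}

\subsection{Achievability}
Our scheme extends that of \cite{mu} by making the keys depend on the queries. The user encodes $\theta$ into shares $s_1,\ldots,s_N$ and gives server $n$ every share except $s_n$, as in replicated secret sharing \cite{isn}. The keys will cancel only if all copies of each share agree. Consistent copies can then be tested locally, an idea familiar from \cite{ikos}. Let $\bm{e}_k$ be the $k$-th unit vector of $\F_2^K$.

\begin{lemma}\label{lem:sharing}
Let $N\geq3$. There are shares $s_1,\ldots,s_N$ with finite alphabets, each $s_n$ containing a vector $y_n\in\F_2^K$, a distribution of the shares for each $\theta$, and $N$ tests, where test $n$ reads only $(s_j)_{j\neq n}$, such that:
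\begin{enumerate}
\item[(a)] under $\theta$, all tests pass and $\sum_ny_n=\bm{e}_\theta$;
\item[(b)] for each $n$, the law of $(s_j)_{j\neq n}$ does not depend on $\theta$;
\item[(c)] for any shares that pass all tests, $\sum_ny_n$ is a unit vector.
\end{enumerate}
\end{lemma}
\begin{Proof}
Identify $[K]$ with $\mathbb{Z}_K$, and let $\pi$ be the cyclic shift $\bm{e}_k\mapsto\bm{e}_{k+1}$. Share $s_i$ consists of $r_i\in\mathbb{Z}_K$ and vectors $y_i^1,\ldots,y_i^N$ and $(z_{i,j})_{j\neq i}$ in $\F_2^K$. Put $y_i=y_i^N$, and fix the constants $y_1^0=\bm{e}_0$ and $y_j^0=0$ for $j>1$. For each $i\in[N]$, consider the equations
\begin{align}
y_j^i&=\pi^{r_i}y_j^{i-1}+z_{i,j},\qquad j\neq i,\label{eq:share1}\\
y_i^i&=\pi^{r_i}y_i^{i-1}+\textstyle\sum_{j\neq i}z_{i,j}.\label{eq:share2}
\end{align}
Test $n$ checks all equations that do not involve $s_n$. Each equation involves at most two shares and $N\geq3$, so it belongs to some test. If all equations hold, then $\sum_jy_j^i=\pi^{r_i}\sum_jy_j^{i-1}$, and so $\sum_jy_j=\bm{e}_{r_1+\cdots+r_N}$. This proves (c).

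Given $\theta$, choose the $r_i$ uniformly subject to $\sum_ir_i=\theta$, choose the $z_{i,j}$ independently and uniformly, and define the $y_j^i$ by the equations. Then (a) holds. For (b), the equations with $i\neq n$ express $(s_j)_{j\neq n}$ as a fixed function of
\begin{align}
(r_i)_{i\neq n},\qquad (z_{i,j})_{i\neq n,\,j\neq i},\qquad (y_j^n)_{j\neq n}.
\end{align}
These are jointly uniform for every $\theta$, since $y_j^n$ is padded by $z_{n,j}$ in \eqref{eq:share1}.
\end{Proof}

Let $\F$ have characteristic $2$ and be large enough that the lists of shares used below can be encoded injectively as elements of $\F$. Denote these encodings by $\iota$. Each message is one symbol of $\F$. Define
\begin{align}
(d_n,\,t_n)=\begin{cases}\big(2,\ (1,\iota(s_n))^\top\big),& n\text{ is a cut vertex},\\ (1,\ 1),&\text{otherwise.}\end{cases}
\end{align}
Thus $t_n\in\F^{d_n}$ has first entry $1$. Let $f_n$ be the first unit vector of $\F^{d_n}$.

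\paragraph*{Queries}
The user sends $(s_j)_{j\neq n}$ to server $n$. The set $\mathcal{X}_n$ consists of the lists that pass test $n$. User privacy follows from Lemma \ref{lem:sharing}(b).

\paragraph*{Answers}
Let edge $\ell$ join $i<j$. Its randomness $R_\ell$ supplies two independent uniform $d_i\times d_j$ matrices $R_\ell^0$ and $R_\ell^1$; eight symbols per edge always suffice. Put
\begin{align}
c_\ell=\iota\big((s_n)_{n\neq i,j}\big),\qquad P_\ell=R_\ell^0+c_\ell R_\ell^1,
\end{align}
and let $h_{i,\ell}$ and $h_{j,\ell}$ be the $\ell$-th entries of $\sum_{n\neq i}y_n$ and $y_i$, respectively. Each of servers $i$ and $j$ uses its own copies of the shares to compute, respectively,
\begin{align}
a_{i,\ell}&=h_{i,\ell}W_\ell f_i+P_\ell\,t_j,\\
a_{j,\ell}&=h_{j,\ell}W_\ell f_j+P_\ell^\top t_i.
\end{align}
Server $n$ returns $A_n=\sum_\ell a_{n,\ell}\in\F^{d_n}$, where the sum is over its edges.

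\paragraph*{Reliability}
For an honest tuple, the two key terms of each edge cancel in $t_i^\top a_{i,\ell}+t_j^\top a_{j,\ell}$. Moreover, $h_{i,\ell}+h_{j,\ell}$ is the $\ell$-th entry of $\sum_ny_n=\bm{e}_\theta$. Hence
\begin{align}\label{eq:decode}
\sum_{n=1}^Nt_n^\top A_n=W_\theta.
\end{align}

\paragraph*{Database privacy}
For an honest tuple and $\ell\neq\theta$, we have $h_{i,\ell}=h_{j,\ell}$. The pair $(a_{i,\ell},a_{j,\ell})$ then equals $(P't_j,P'^\top t_i)$, where $P'=P_\ell+h_{i,\ell}W_\ell f_if_j^\top$ is uniform and independent of $W_\ell$. The pairs $(W_\ell,R_\ell)$ are independent across edges, so \eqref{eq:dp} follows.

\paragraph*{Privacy against a dishonest user}
Take any tuple of accepted queries. A superscript $(n)$ marks a quantity computed from the copies sent to server $n$. Let $\sum_n\mu_n^\top A_n$ be key-free. For an edge $\ell$ joining $i<j$, the coefficients of $R_\ell^0$ and $R_\ell^1$ give
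\begin{align}
\mu_i\,t_j^{(i)\top}&=t_i^{(j)}\mu_j^\top,\label{eq:key0}\\
c_\ell^{(i)}\mu_i\,t_j^{(i)\top}&=c_\ell^{(j)}t_i^{(j)}\mu_j^\top.\label{eq:key1}
\end{align}
By the top left entry of \eqref{eq:key0} and the connectivity of $G$, all $\mu_n$ have the same first entry $\gamma$. The first column and first row of \eqref{eq:key0} then show that
\begin{align}\label{eq:mu}
\mu_n=\gamma\,t_n^{(n')}\quad\text{for every neighbor $n'$ of $n$.}
\end{align}
If $\gamma=0$, the combination is zero. Otherwise, \eqref{eq:key1} gives $c_\ell^{(i)}=c_\ell^{(j)}$ on every edge. So, for each $n$, the copies of $s_n$ agree within each component of $G-n$. If $n$ is not a cut vertex, all copies of $s_n$ agree. If it is, each component contains a neighbor of $n$, and these neighbors hold the same copy by \eqref{eq:mu}.

The queries therefore come from a single list $s_1,\ldots,s_N$, which passes all tests. By Lemma \ref{lem:sharing}(c), $\sum_ny_n=\bm{e}_k$ for some $k$. By \eqref{eq:mu} and the computation leading to \eqref{eq:decode}, the combination equals $\gamma W_k$. Lemma \ref{lem:linear} now gives \eqref{eq:dis}.

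\paragraph*{Rate}
The user downloads $\sum_nd_n=N+c(G)$ symbols to recover one.

\begin{example}
In $\mathbb{P}_3$, server $2$ is the only cut vertex. Write $\tau=\iota(s_2)$, $P_1=(\alpha_0,\alpha_1)$ and $P_2=(\beta_0,\beta_1)^\top$. The answers are
\begin{align}
A_1&=h_{1,1}W_1+\alpha_0+\tau\alpha_1,\notag\\
A_2&=(h_{2,1}W_1+h_{2,2}W_2+\alpha_0+\beta_0,\ \alpha_1+\beta_1)^\top,\notag\\
A_3&=h_{3,2}W_2+\beta_0+\tau\beta_1.
\end{align}
The user computes $A_1+(1,\tau)A_2+A_3=W_\theta$, at rate $\frac14$. If it gives different values of $\tau$ to servers $1$ and $3$, the four symbols are independent and uniform. So the extra symbol of server $2$ enforces agreement between two servers that share no key, on a value that server $2$ does not know.
\end{example}

\subsection{Converse}
Fix a server $n$ and a query $x_n$ that occurs in an honest tuple, and write $A=A_n(x_n)$. We show that $H(A)\geq L$, and that $H(A)\geq2L$ if $n$ is a cut vertex. Since this holds for each query, it bounds both the rate and the average rate.

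Let $Z_{\overline{k}}$ denote the messages and randomness of all edges other than $k$. For an honest tuple $\bx'$ for a message other than $W_k$, \eqref{eq:rel} and \eqref{eq:dp} with $\mathcal{J}=\{k\}$ give $I(W_k;A(\bx'),Z_{\overline{k}})=0$, as in the proof of \cite[Theorem 2]{mu}. By \eqref{eq:up}, it follows that $I(W_k;A_j(x_j),Z_{\overline{k}})=0$ for every single query $x_j$ of every honest tuple.

Now let edge $k$ join $n$ and $j$, and complete $x_n$ to $\bx\in\ct_k$. All answers except those of $n$ and $j$ are functions of $Z_{\overline{k}}$. Hence $A_{[N]\setminus\{n\}}(\bx)$ is independent of $W_k$. Together with $A$, it determines $W_k$. Therefore,
\begin{align}\label{eq:slack}
0\leq H\big(A\,\big|\,A_{[N]\setminus\{n\}}(\bx),W_k\big)\leq H(A)-L.
\end{align}

Next, let $n$ be a cut vertex. Split $[N]\setminus\{n\}$ into nonempty sets $S$ and $S'$ with no edge between them. Let $U$ and $U'$ be the messages and randomness of the edges that meet $S$ and $S'$, respectively. These are independent. Choose an edge $k$ from $n$ into $S$ and an edge $\ell$ from $n$ into $S'$. Complete $x_n$ to $\bx\in\ct_k$ and to $\bx'\in\ct_\ell$.

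A dishonest user can obtain $(A,A_S(\bx),A_{S'}(\bx'))$. By \eqref{eq:dis}, the law of this triple given the messages cannot depend on both $W_k$ and $W_\ell$. By symmetry, assume that it does not depend on $W_\ell$. With $\Gamma=(A_S(\bx),W_k,A_{S'}(\bx'))$, we then have $H(W_\ell|A,\Gamma)=L$. On the other hand, $H(W_\ell|A,\Gamma,U)=0$, because $U$ determines $A_S(\bx')$. Hence
\begin{align}
L&=I(W_\ell;U|A,\Gamma)\leq I(U',A;U|\Gamma)\\
&=I(A;U|\Gamma,U')\label{eq:cut1}\\
&\leq H\big(A\,\big|\,A_S(\bx),A_{S'}(\bx),W_k\big)\label{eq:cut2}\\
&\leq H(A)-L.\label{eq:cut3}
\end{align}
Here \eqref{eq:cut1} holds since $\Gamma$ consists of a function of $U$ and a function of $U'$, so that $I(U';U|\Gamma)=0$. Next, \eqref{eq:cut2} holds since $U'$ determines $A_{S'}(\bx)$, and \eqref{eq:cut3} is \eqref{eq:slack}. Thus $H(A)\geq2L$, which completes the proof of Theorem \ref{thm:graph}.

\section{Proofs of Theorems \ref{thm:full} and \ref{thm:avg}}\label{sec:full}

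\subsection{Achievability for Theorem \ref{thm:full}}
For positive integers $d_1,\ldots,d_N$, write $d(S)=\sum_{n\in S}d_n$.

\begin{lemma}\label{lem:scheme}
Let $L$ be a positive integer. Suppose that every set $S$ of $N-T$ servers satisfies:
\begin{enumerate}
\item[(i)] $d(S)\geq\frac32L$;
\item[(ii)] if $S=S_1\cup S_2$, then $d(S_1)\geq L$ or $d(S_2)\geq L$.
\end{enumerate}
Then, for every $K$, there is a scheme over some finite field that satisfies \eqref{eq:up}, \eqref{eq:rel} and \eqref{eq:dis}, in which messages have $L$ symbols and server $n$ sends $d_n$ symbols.
\end{lemma}

The scheme runs a linear honest-user SPIR scheme on a larger, virtual database, with one randomized entry for each Shamir sharing \cite{shamir} of each index. The queries lie in a small field, while the noise in the entries lies in generic directions over a large extension field. Genericity prevents the user from combining three or more entries. Keys indexed by the Shamir shares prevent it from combining two.

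\begin{Proof}
Let $\nu=\lceil L/2\rceil$ and $b=L+\nu$, so that $3\nu\geq b$. By (i), $d(S)\geq b$ whenever $|S|=N-T$. Fix a prime $p>\max\{K,d([N])\}$. Let $M=[M_1|\cdots|M_N]$ be a Vandermonde matrix over $\F_p$ with $b$ rows, where $M_n$ has $d_n$ columns and any $b$ columns of $M$ are independent. Let $M_0$ consist of the first $L$ columns of $M$. Let $\cp$ be the set of polynomials $\sigma$ over $\F_p$ of degree at most $T$ with $\sigma(0)\in[K]$.

\emph{Noise directions.} We claim that there are a finite extension $\F$ of $\F_p$ and matrices $B_\sigma\in\F^{b\times\nu}$, $\sigma\in\cp$, with the following properties.
\begin{enumerate}
\item[(G1)] The columns of $B_\sigma$ together with any $L$ columns of $M$ form a basis of $\F^b$.
\item[(G2)] For distinct $\sigma_1,\sigma_2,\sigma_3\in\cp$ and any $X_1,X_2,X_3\in\F_p^{b\times b}$, no row vector $\mu\in\F^b$ satisfies $\mu X_i\neq0$ and $\mu X_iB_{\sigma_i}=0$ for all $i\in\{1,2,3\}$.
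\end{enumerate}
Choose the $B_\sigma$ independently and uniformly. Each of the finitely many conditions in (G1) fails with probability at most $2/|\F|$. For (G2), fix the $\sigma_i$, the $X_i$, and $\mu$ with all $\mu X_i\neq0$. The three equalities hold with probability $|\F|^{-3\nu}\leq|\F|^{-b}$. Up to scaling, there are at most $2|\F|^{b-1}$ choices of $\mu$. So (G2) fails with probability at most $2|\cp|^3p^{3b^2}/|\F|$. The claim follows for large $\F$. We fix such matrices and make them public.

\emph{Virtual database.} The common randomness consists of the following independent uniform vectors: $r_\sigma\in\F^\nu$ for $\sigma\in\cp$; $\kappa_{n,a}\in\F^{d_n}$ for $n\in[N]$ and $a\in\F_p$; and $(Z_1,\ldots,Z_N)$ in the kernel of $M$ over $\F$, with $Z_n\in\F^{d_n}$. For $\sigma\in\cp$, every server can compute
\begin{align}
V_\sigma=M_0W_{\sigma(0)}+B_\sigma r_\sigma-\sum_{n=1}^NM_n\kappa_{n,\sigma(n)}\in\F^b.
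\end{align}

\emph{Queries and answers.} A query to server $n$ consists of $a_n\in\F_p$ and matrices $\Phi_{n,\sigma}\in\F_p^{d_n\times b}$, $\sigma\in\cp$. Only entries from $\F_p$ are accepted. The answer is
\begin{align}
A_n=\sum_{\sigma\in\cp}\Phi_{n,\sigma}V_\sigma+\kappa_{n,a_n}+Z_n.
\end{align}
With $X_\sigma=\sum_nM_n\Phi_{n,\sigma}\in\F_p^{b\times b}$, we have
\begin{align}\label{eq:sum}
\sum_nM_nA_n=\sum_\sigma X_\sigma V_\sigma+\sum_nM_n\kappa_{n,a_n}.
\end{align}
An honest user picks $\sigma^*\in\cp$ uniformly subject to $\sigma^*(0)=\theta$, and sets $a_n=\sigma^*(n)$. It picks the $\Phi_{n,\sigma}$ uniformly subject to $X_{\sigma^*}=I$ and $X_\sigma=0$ for $\sigma\neq\sigma^*$.

\emph{Reliability and user privacy.} For an honest tuple, \eqref{eq:sum} equals $M_0W_\theta+B_{\sigma^*}r_{\sigma^*}$, which determines $W_\theta$ by (G1). If $|C|=T$, then $(a_n)_{n\in C}$ is uniform. The blocks $M_n$ with $n\notin C$ together have rank $b$, so the matrices sent to $C$ are uniform and independent of $\sigma^*$. This proves \eqref{eq:up}.

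\emph{Privacy against a dishonest user.} Take any queries. A combination in which $(Z_n)$ cancels has the form $\mu\sum_nM_nA_n$ for a row vector $\mu\in\F^b$. Put $\lambda_\sigma=\mu X_\sigma$. If the combination is key-free, then the coefficients of $r_\sigma$ and $\kappa_{n,a}$ in \eqref{eq:sum} give
\begin{align}
\lambda_\sigma B_\sigma&=0,\qquad\sigma\in\cp,\label{eq:free1}\\
\sum_{\sigma:\,\sigma(n)=a}\lambda_\sigma M_n&=0,\qquad n\in[N],\ a\neq a_n.\label{eq:free2}
\end{align}
By \eqref{eq:free1} and (G2), at most two of the $\lambda_\sigma$ are nonzero.

Suppose that exactly two are, say for $\sigma_1\neq\sigma_2$. These polynomials differ at every point of some set $S$ of $N-T$ servers. Hence $S=S_1\cup S_2$, where $S_i=\{n\in S:\sigma_i(n)\neq a_n\}$. By \eqref{eq:free2}, $\lambda_{\sigma_i}M_n=0$ for all $n\in S_i$. By (ii), one of the two vectors $\lambda_{\sigma_i}$ annihilates $L$ columns of $M$. It also annihilates $B_{\sigma_i}$, so it is zero by (G1), a contradiction.

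So at most one $\lambda_\sigma$ is nonzero, and the combination is either zero or $\lambda_\sigma M_0W_{\sigma(0)}$. Lemma \ref{lem:linear} gives \eqref{eq:dis}.
\end{Proof}

The following choices satisfy (i) and (ii).
\begin{itemize}
\item If $N=T+1$, take $L=2$ and all $d_n=3$. The download is $\frac{3N}2L$.
\item If $N=T+2$, take $L=2$ and $(d_n)=(2,\ldots,2,1)$. The download is $(N-\frac12)L$.
\item If $N\geq T+3$, then $m\geq2$. Use only $T+2m-1\leq N$ servers, with $L=m$ and all $d_n=1$. Here (i) reads $2m-1\geq\frac32m$, and (ii) holds by pigeonhole. The download is $(2+\frac{T-1}m)L$.
\end{itemize}

It remains to achieve download $(T+1)L$ when $K=2$ and $m=1$. We use the direct extension of the two-server scheme in \cite{wu}. Work in characteristic $2$ with $T+1$ servers, whose keys $Z_n$ are uniform subject to $\sum_nZ_n=0$. The user sends bits $x_n$ that are uniform subject to $\sum_nx_n=\theta-1$ in $\F_2$. Server $n$ returns $x_n(W_1+W_2)+Z_n$, and server $1$ also adds $W_1$. For every tuple of bits, the answers are uniform subject to their sum, which is $W_1$ or $W_2$. Hence \eqref{eq:dis} holds, and \eqref{eq:up} and \eqref{eq:rel} are immediate.

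\subsection{Converse for Theorem \ref{thm:full}}
Call a set $S$ of servers \emph{blind} for $\bx$ if $A_S(\bx)$ is independent of $\cw$. Subsets of blind sets are blind. We write $S^c=[N]\setminus S$.

\begin{lemma}\label{lem:splice}
Let $\bx\in\ct_k$ and $\bx'\in\ct_\ell$ with $k\neq\ell$.
\begin{enumerate}
\item[(a)] If $\bx$ and $\bx'$ agree on $S\cap S'$, then $S$ is blind for $\bx$ or $S'$ is blind for $\bx'$.
\item[(b)] If $S$ is blind for $\bx$, then
\begin{align}
0\leq H\big(A_{S^c}(\bx)\,\big|\,A_S(\bx),W_k\big)\leq D_\bx(S^c)-L.
\end{align}
\item[(c)] Every set of at most $T$ servers is blind for $\bx$.
\item[(d)] Let $E_1,E_2$ be disjoint, and let $\bx$ and $\bx'$ agree outside $E_1\cup E_2$. If $D_\bx(E_1),D_\bx(E_2)<L$, then $D_{\bx'}(E_1),D_{\bx'}(E_2)\geq L$.
\end{enumerate}
\end{lemma}
\begin{Proof}
Given the messages, the law of $A_S(\bx)$ depends only on $w_k$, and that of $A_{S'}(\bx')$ depends only on $w_\ell$. Both are marginals of the answers to one tuple, which equals $\bx$ on $S$ and $\bx'$ on $S'$. By \eqref{eq:dis}, one of the two laws is constant, which is (a). Part (b) follows from $I(W_k;A_{S^c}(\bx)|A_S(\bx))=L$. For (c), choose an honest tuple for another message that agrees with $\bx$ on the given set $S$, and apply (a) with $S'=[N]$. For (d), neither $E_1^c$ nor $E_2^c$ is blind for $\bx$, by (b). So both are blind for $\bx'$, by (a), and (b) applies to $\bx'$.
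\end{Proof}

\textbf{The general bound:} Let $\bx$ be an honest tuple with $D_\bx([N])=D$. Number the servers so that the entropies $\eta_n=H(A_n(x_n))$ are non-increasing. Split the last $N-T$ servers into $E_1=\{T+1,T+3,\ldots\}$ and $E_2=\{T+2,T+4,\ldots\}$. Then $|E_1|=m$ and
\begin{align}
D_\bx(E_1)-\eta_{T+1}\leq D_\bx(E_2)\leq D_\bx(E_1).
\end{align}
Take an honest tuple $\bx'$ for another message that agrees with $\bx$ on the first $T$ servers. If $D_\bx(E_1)<L$, then Lemma \ref{lem:splice}(d) gives $D_{\bx'}([N])>D$, which is impossible. So $D_\bx(E_1)\geq L$, and hence $\eta_{T+1}\geq L/m$. Therefore,
\begin{align}
D\geq T\eta_{T+1}+L+(L-\eta_{T+1})\geq\Big(2+\frac{T-1}{m}\Big)L.
\end{align}

The other two cases of \eqref{eq:full} need an attack that splices three honest tuples. The argument is related to the alignment along paths used for CDS in \cite{ls}.

\begin{lemma}\label{lem:three}
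Let $i\neq j$ be servers, and let $B$ be a possibly empty set of other servers. Let $\bx,\bx',\bx''$ be honest tuples for three distinct messages. Suppose that $\bx'$ agrees with $\bx$ outside $\{i\}\cup B$, that $\bx''$ agrees with $\bx$ outside $\{j\}\cup B$, and that $\{i\}^c$ and $\{j\}^c$ are blind for all three tuples. Then
\begin{align}
D_\bx(\{i,j\}\cup B)+D_{\bx'}(B)\geq3L.
\end{align}
\end{lemma}
\begin{Proof}
Say $\bx\in\ct_1$, $\bx'\in\ct_2$ and $\bx''\in\ct_3$. List the answers of $i$, $j$, $B$ and the remaining servers in this order:
\begin{align}
A(\bx)&=(X,Y,U,Z),\notag\\
A(\bx')&=(X',Y,U',Z),\notag\\
A(\bx'')&=(X,Y'',U'',Z).
\end{align}
Lemma \ref{lem:splice}(b) gives
\begin{align}
H(Y|X,U,Z,W_1)&\leq H(Y)-L,\label{eq:m1}\\
H(Y|X',U',Z,W_2)&\leq H(Y)-L,\label{eq:m2}\\
H(X|Y'',U'',Z,W_3)&\leq H(X)-L.\label{eq:m3}
\end{align}
A dishonest user can obtain $V=(X',Y'',U'',Z)$. By \eqref{eq:dis}, we have $H(W_k|V,W_\ell,W_3)=L$ for one of the two orderings $(k,\ell)$ of $\{1,2\}$. Since $(V,U,U',X,Y)$ determines both $W_1$ and $W_2$,
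\begin{align}
L&\leq H(U,U',X,Y|V,W_\ell,W_3)\\
&\leq H(U)+H(U')+H(X|V,W_3)\notag\\
&\quad+H(Y|V,U,U',X,W_\ell)\\
&\leq H(U)+H(U')+H(X)+H(Y)-2L.
\end{align}
The last step uses \eqref{eq:m3}, together with \eqref{eq:m1} if $\ell=1$ and \eqref{eq:m2} if $\ell=2$.
\end{Proof}

\textbf{The case $N=T+1$, $K\geq3$:} Let $\bx$ be any honest tuple, let $i\neq j$, and take $B=\emptyset$. The tuples $\bx'$ and $\bx''$ of Lemma \ref{lem:three} exist by \eqref{eq:up}, and the required sets are blind by Lemma \ref{lem:splice}(c). So $D_\bx(\{i,j\})\geq3L$. Averaging over all pairs gives
\begin{align}\label{eq:threehalves}
D_\bx([N])\geq\tfrac{3N}{2}L\quad\text{for every honest tuple }\bx.
\end{align}

\textbf{The case $N=T+2$, $K\geq3$:} Suppose that $D<(N-\frac12)L$. Call server $n$ \emph{heavy} in $\bx$ if $H(A_n(x_n))\geq L$. If two servers are not heavy in an honest tuple, keep the other $T$ queries and complete them to an honest tuple for another message. By Lemma \ref{lem:splice}(d), both servers become heavy. Repeating this step, we reach an honest tuple in which all servers other than some server $s$ are heavy.

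Fix this $s$, and call an honest tuple \emph{good} if all servers other than $s$ are heavy in it. A good tuple $\bx$ has $D_\bx(\{s\})<L/2$, by the assumption on $D$. So $\{s\}^c$ is not blind for $\bx$, by Lemma \ref{lem:splice}(b).

Let $\bx$ be good and $i\neq s$. Let $\bx'$ be an honest tuple for any other message that agrees with $\bx$ outside $\{i,s\}$; it exists by \eqref{eq:up}. By Lemma \ref{lem:splice}(a), $\{i\}^c$ is blind for $\bx'$. So $i$ is heavy in $\bx'$, and $\bx'$ is good. Exchanging the roles of $\bx$ and $\bx'$ shows that $\{i\}^c$ is blind for $\bx$ too. Thus $\{i\}^c$ is blind for every good tuple and every $i\neq s$.

Lemma \ref{lem:three} therefore applies to a good $\bx$, any two servers $i,j\neq s$ and $B=\{s\}$, with $\bx'$ and $\bx''$ good. It gives
\begin{align}
D_\bx(\{i,j,s\})\geq3L-D_{\bx'}(\{s\})>\tfrac52L.
\end{align}
The other $N-3$ servers are heavy, so $D>(N-\frac12)L$, a contradiction. This completes the proof of Theorem \ref{thm:full}.

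\subsection{Proof of Theorem \ref{thm:avg}}
Write $Q=Q^{[1]}$ and $Q'=Q^{[2]}$, and let $\bar D=\mathbb{E}\,D_Q([N])$. By \eqref{eq:up}, for every $k$,
\begin{align}
\bar D=\sum_nH(A_n^{[k]}|Q_n^{[k]})\leq\sum_nH(A_n^{[k]}).
\end{align}

Number the servers in an arbitrary order. Let $\alpha$ be the least $n$ such that $[1:n]$ is not blind for the realized tuple $Q$. Let $\beta$ be the largest $n$ such that $[n:N]$ is not blind for the realized tuple $Q'$. By Lemma \ref{lem:splice}(b) and (c),
\begin{align}
D_Q([\alpha:N])\geq L,\quad D_{Q'}([1:\beta])\geq L,\quad\alpha>T.
\end{align}
For a fixed $n$, \eqref{eq:up} lets us couple $Q$ and $Q'$ so that they agree on $[n:n+T-1]\cap[N]$. Under this coupling, $D_Q(\{n\})=D_{Q'}(\{n\})$, and the events $\{\alpha\leq n+T-1\}$ and $\{\beta\geq n\}$ are disjoint by Lemma \ref{lem:splice}(a). Hence
\begin{align}
\mathbb{E}\,D_Q(\{n\})\geq{}&\mathbb{E}\big[D_Q(\{n\})\mathbf{1}\{\alpha\leq n+T-1\}\big]\notag\\
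&+\mathbb{E}\big[D_{Q'}(\{n\})\mathbf{1}\{\beta\geq n\}\big].
\end{align}
No term depends on the coupling, so we may sum over $n$:
\begin{align}
\bar D\geq\mathbb{E}\,D_Q([\alpha-T+1:N])+L.
\end{align}
Let $\omega$ be the largest $n$ with $D_Q([n:N])\geq L$. Then $\omega\geq\alpha>T$, and so
\begin{align}\label{eq:window}
\bar D\geq2L+\mathbb{E}\,D_Q([\omega-T+1:\omega-1]).
\end{align}

Now average \eqref{eq:window} over a uniformly random order of the servers, independent of $Q$. Given $Q$, $\omega$ and the servers in positions $\omega,\ldots,N$, the remaining servers are in uniformly random order. So each of the $T-1$ positions in \eqref{eq:window} contributes the same expectation as position $1$, namely $\bar D/N$. Therefore,
\begin{align}
\bar D\geq2L+\frac{T-1}{N}\bar D,\quad\text{i.e.,}\quad\bar D\geq\frac{2NL}{N-T+1}.
\end{align}
This is the first claim. The bound equals $(2+\frac{T-1}{m})L$ if $N-T$ is odd or $T=1$. For $N=T+1$ and $K\geq3$, \eqref{eq:threehalves} gives $\bar D\geq\frac{3N}2L$. The schemes for Theorem \ref{thm:full} have answers of fixed length, so they meet these bounds in the stated cases. This completes the proof.

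\end{document}
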